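# Projection-free Online Learning Between Stochastic and Adversarial Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

With one linear optimization per round, the optimal dimension-free regret is $\sqrt T$ for i.i.d. costs and $T^{3/4}$ for adversarial costs. We determine the rates in between, when the cost distribution switches, drifts or is corrupted. One deterministic algorithm attains all of them without knowing the environment or whether the costs are smooth. Our lower bounds match up to constants for non-smooth costs and up to logarithms for smooth costs.

Smoothness has no effect on the two extreme rates, but a polynomial effect between them. For example, total drift $P$ costs $T^{1/3}P^{2/3}$ with smoothness and $T^{5/8}P^{1/4}$ without it.

## 1. Introduction

On domains such as trace norm balls and flow polytopes, minimizing a linear function is much cheaper than projecting. Hazan & Kale (2012) showed that one linear optimization per round suffices for online convex optimization. Using a separate version of their algorithm for each case, they obtained regret $\tilde O(\sqrt T)$ for smooth i.i.d. costs, $\tilde O(T^{2/3})$ for non-smooth i.i.d. costs, and $O(T^{3/4})$ for adversarial costs.

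Both extremes are now understood: the i.i.d. rate is $\sqrt T$, and $T^{3/4}$ cannot be improved in high dimension. However, the stochastic guarantees assume data that are exactly i.i.d., and the learner must choose its algorithm in advance. The following theorem removes both restrictions. The quantities $S,P,C$ are defined in Section 1.1.

**Theorem 1.1.** *There is a deterministic algorithm that makes one linear optimization call per round, always has regret $O(T^{3/4})$, and with high probability satisfies all of the following dimension-free bounds simultaneously:*

| | Stochastic | $S$ switches | Drift $P$ | Corruption $C$ |
|---|---|---|---|---|
| *Smooth costs* | $O(\sqrt T)$ | $\tilde O(\sqrt T+S)$ | $\tilde O(\sqrt T+T^{1/3}P^{2/3})$ | $\tilde O(\sqrt T+C^{3/4})$ |
| *Non-smooth costs* | $O(\sqrt T)$ | $O(\sqrt{T(1+S)})$ | $O(\sqrt T+T^{5/8}P^{1/4})$ | $O(\sqrt T+T^{1/4}\sqrt C)$ |

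*Its decision in round $t$ is an explicit convex combination of at most $t$ boundary points.*

*Conversely, in sufficiently high dimension, each entry, capped at $T^{3/4}$ and without logarithms, is a lower bound up to a constant on the expected regret of every randomized algorithm that accesses the domain through one such call per round.*

The theorem has three practical features.

**One algorithm.** The inputs are the horizon, one feasible point, and bounds on the diameter and Lipschitz constant. The values of $S,P,C$, the smoothness and the confidence level are not needed.

**Robustness.** For smooth costs, regret $\tilde O(\sqrt T)$ survives $\sqrt T$ changes of distribution, or total drift $T^{1/4}$, or $T^{2/3}$ fully adversarial rounds.

**Efficiency and sparsity.** Besides the oracle call, a round uses one subgradient, two function values and $O(n)$ arithmetic operations in dimension $n$. A random boundary point whose mean is the decision can be maintained with one coin toss per round.

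### 1.1. Some Intermediate Environments

Let $F_t$ be the mean of the cost $f_t$ given the past, and let $\mathrm{Lip}(\cdot)$ denote the Lipschitz constant.

**Switches.** The mean changes at most $S$ times, at unknown rounds and in arbitrary ways.

**Drift.** The mean may change in every round, subject to $\sum_{t\ge2}\mathrm{Lip}(F_t-F_{t-1})\le P$.

**Corruption.** Some convex Lipschitz function $G$ satisfies $\sum_t\mathrm{Lip}(F_t-G)\le C$. For 1-Lipschitz costs, this includes an i.i.d. stream in which an adversary takes over $C/2$ rounds, each chosen before its cost is drawn.

The smooth row requires only that the means be smooth. In the last column it requires only that $G$ be smooth.

### 1.2. Discussion of Main Result

The new content of Theorem 1.1 is the last three columns and the fact that one algorithm attains every entry. The two extreme rates were known separately. The whole table follows from two general inequalities, Theorems 4.1 and 4.2, which also cover mixtures of the three environments.

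The difficulty is that a feasible decision must average many oracle answers to be accurate, while old answers become stale when the environment changes. Our algorithm computes an observable upper bound on its own regret and discards the average when this bound grows too large. It also restarts whenever an auxiliary gradient iterate has moved far. We show that the progress made by that iterate pays for restarts of the second kind.

The auxiliary iterate may be infeasible, so we require the costs to be defined on a ball containing the domain. Hazan & Kale (2012) make a similar assumption for non-smooth stochastic costs, though not in their other cases.

### 1.3. Related Work

For smooth i.i.d. costs, Xie et al. (2020) obtain $\tilde O(\sqrt T)$ regret with a constant number of gradients per round. For non-smooth i.i.d. costs, expected regret $O(\sqrt T)$ follows by running the offline methods of Thekumparampil et al. (2020) or Asgari & Neely (2022) on blocks of doubling length. Hazan & Minasyan (2020) obtain $T^{2/3}$ for smooth adversarial costs, with a factor that depends on the dimension. Wan, Zhang & Song (2023) obtain dynamic regret $O(\sqrt{T(1+V_T)})$ for smooth costs. There $V_T$ is the variation of the realized costs, which is typically linear in $T$ under noise.

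Our environment model and corruption measure follow Sachs, Hadiji, van Erven & Guzmán (2022), whose algorithms use projections. We know of no earlier characterization of projection-free regret in their model.

The $\Omega(T^{3/4})$ bound is due to Aggarwal (2026, arXiv:2610.00254), to Weibel, Gaillard, Koolen & Taylor (2026, arXiv:2610.37845) and, for deterministic learners, to Sinha (2026, arXiv:2609.38375). Section 5 adapts the hidden chain of Weibel et al., and the feasibility argument and phased norm penalty of Aggarwal. What we add there is cost sequences that meet a prescribed budget $S$, $P$ or $C$.

Several parts of the algorithm have precedents:

- Asgari & Neely (2022) couple an infeasible iterate to the oracle through a dual vector; see also Garber & Kretzu (2022).
- Yurtsever et al. (2018) use a penalty growing as the square root of time.
- The averaging weights are those of Shamir & Zhang (2013).
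- The half step between epochs resembles Lookahead (Zhang et al., 2019).
- Restarting after a failed test is common in non-stationary learning (Wei & Luo, 2021). Baby & Wang (2019) use it for forecasting under bounded variation, where the exponents of $T^{1/3}P^{2/3}$ also occur.

## 2. Preliminaries

**Online convex optimization.** The domain $\mathcal K\subset\mathbb R^n$ is convex and compact with diameter at most $D$, and the costs are $L$-Lipschitz. We scale so that $L=D=1$; regret bounds are multiplied by $LD$ in the original units. The known feasible point is the origin, so $\mathcal K$ lies in the unit ball $\mathbb B$. Costs are convex and 1-Lipschitz on an open convex set $\Omega\supset\mathbb B$, and $\mathrm{Lip}$ refers to $\Omega$. A function is *$\beta$-smooth* if its gradient is $\beta$-Lipschitz.

In round $t$ the learner submits a vector $\lambda$, receives a boundary point minimizing $\lambda\cdot v$ over $\mathcal K$, and plays $x_t\in\mathcal K$. The environment, knowing this history, chooses a distribution with mean $F_t$ and draws $f_t$ from it. Point masses give the adversarial model. We bound

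$$\mathrm{Regret}=\sum_{t=1}^T f_t(x_t)-\min_{u\in\mathcal K}\sum_{t=1}^T f_t(u),$$

which never exceeds $T$. For fixed $u$, Azuma's inequality bounds $\sum_t[F_t(x_t)-F_t(u)]$ by $\mathrm{Regret}+O(\sqrt{T\log(1/\delta)})$ with probability $1-\delta$. So our results also apply to stochastic regret as defined by Hazan & Kale (2012).

**Definition 2.1.** *A reference with $k$ pieces is a sequence $G_1,\dots,G_T$ of convex 1-Lipschitz functions on $\Omega$ that changes at most $k-1$ times. Its deviations are*

$$\varepsilon_t=\mathrm{Lip}(F_t-G_t)\le2,\qquad \Delta_1=\sum_t\varepsilon_t,\qquad \Delta_2=\sum_t\varepsilon_t^2 .$$

A reference is used only in the analysis and may be chosen after the game.

**Concentration.** We use Theorem 3.5 of Pinelis (1994). If $M_j$ is a martingale in a Euclidean space with $M_0=0$ and increments of norm at most $B$, then for all $\theta>0$,

$$\Pr\Big[\max_{j\le l}\|M_j\|\ge B\sqrt{2l\theta}\Big]\le2e^{-\theta}.\tag{1}$$

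## 3. Algorithm and Analysis

### 3.1. Algorithm

The algorithm runs a sequence of *trials*, each consisting of *epochs*. Let $\Gamma=\log_2(2T)$, and let $A\ge2272$ be a sufficiently large absolute constant. A trial has a parameter $m\in\{1,2,4,\dots\}$, a maximal epoch length $w=\lceil T/m\rceil$, and one of two types:

| Type | $c$ | $\Lambda$ | Price |
|---|---|---|---|
| Non-smooth | $\sqrt w$ | $Ac$ | $\Lambda m$ |
| Smooth | any power of two in $[1,T]$ | $A\Gamma c$ | $\Gamma\Lambda m$ |

Its step size and radius are $\eta=1/(\Lambda m)$ and $r=1/\sqrt m$. Thus

$$r^2/\eta=\Lambda,\qquad \Lambda\ge64c\ge64,\qquad \eta c\le1/64 .$$

Trials are run in order of increasing price. A trial starts with anchor $y=0$ and repeats Algorithm 1. It is *abandoned* after $3m$ paid epochs, and the next trial starts in the following round. Everything stops after round $T$. Within an epoch we index rounds by the local time $s$.

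---
**Algorithm 1** One epoch with anchor $y\in\mathbb B$

Set $z_1=y$, $h_1=d_0=0$ and $Z_0=0$. For $s=1,2,\dots$:

1. Let $c_s=\min\{c,\sqrt s\}$ and $\alpha_s=5/(s+4)$.
2. Let $\lambda_s=h_s+c_sd_{s-1}$ and compute $v_s\in\arg\min_{v\in\mathcal K}\lambda_s\cdot v$.
3. Let $x_s=(1-\alpha_s)x_{s-1}+\alpha_sv_s$, $\;a_s=(1-\alpha_s)a_{s-1}+\alpha_sz_s$ and $d_s=x_s-a_s$.
4. Play $x_s$, observe $f_s$, and take $g_s\in\partial f_s(z_s)$.
5. Let $z_{s+1}=\Pi_{\mathbb B}(z_s-\eta(g_s-\lambda_s))$ and $h_{s+1}=h_s+(g_s-h_s)/s$.
6. Let $Z_s=Z_{s-1}+f_s(x_s)-f_s(z_s)+\lambda_s\cdot(z_s-v_s)+\frac\eta2\|g_s-\lambda_s\|^2$.
7. If $Z_s>\Lambda/4$ (an *alarm*) or $s=w$, stop and call the epoch *paid*. Otherwise, if $\|z_{s+1}-y\|\ge r$, stop and call it *free*.

After stopping at time $\tau$, the next anchor is $y^+=(y+z_{\tau+1})/2$.

---

Here $\Pi_{\mathbb B}(z)=z/\max\{1,\|z\|\}$ is a rescaling. Since $\alpha_1=1$, the values $x_0,a_0$ are irrelevant, and $x_s$ is a convex combination of $v_1,\dots,v_s$. To sample from it, replace the stored point by $v_s$ with probability $\alpha_s$.

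Throughout an epoch, $\|h_s\|\le1$ and $\|d_s\|\le2$. For $s\le\tau$, the points $z_s$ and $a_s$ lie in $\mathbb B$ and within distance $r$ of $y$.

### 3.2. Analysis

We first show that the regret of a trial is bounded in every environment.

**Theorem 3.1.** *Each trial has regret at most $3\Lambda m$ against every $u\in\mathcal K$. If some trial of price $\pi$ is not abandoned, possibly because it is never reached, then $\mathrm{Regret}=O(\pi)$.*

*Proof.* Consider an epoch of length $\tau$, and let $V=\frac\eta2\sum_s\|g_s-\lambda_s\|^2$. Since $\Pi_{\mathbb B}$ is non-expansive, every $u\in\mathbb B$ satisfies

$$\sum_s(g_s-\lambda_s)\cdot(z_s-u)\le\frac{\|u-y\|^2-\|u-z_{\tau+1}\|^2}{2\eta}+V.\tag{2}$$

For $u\in\mathcal K$, convexity and the choice of $v_s$ give

$$f_s(z_s)-f_s(u)\le(g_s-\lambda_s)\cdot(z_s-u)+\lambda_s\cdot(z_s-v_s).$$

Summing, and using (2) and the parallelogram law,

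$$\sum_s[f_s(x_s)-f_s(u)]\le\frac{\|u-y\|^2-\|u-y^+\|^2}{\eta}+\Big[Z_\tau-\frac{\|z_{\tau+1}-y\|^2}{4\eta}\Big].$$

Over a trial, the first term telescopes to at most $1/\eta=\Lambda m$. The bracket is at most $0$ for a free epoch, and at most $\Lambda/4$ for an epoch cut off by the horizon. Since $\|\lambda_s\|\le3c$, one step increases $Z$ by at most $2+6c+8\eta c^2\le9c$. The bracket of a paid epoch is therefore at most $\Lambda/2$. The total is at most $\Lambda m+3\Lambda m/2+\Lambda/4\le3\Lambda m$.

Now sum $\Lambda m$ over trials of price at most $\pi$. For the non-smooth type, $\Lambda m$ is within a factor $\sqrt2$ of $A\max\{\sqrt{mT},m\}$, so the sum is geometric and is $O(\pi)$. For the smooth type, each of the at most $\Gamma$ values of $c$ contributes $O(\pi/\Gamma)$. $\square$

It remains to show that a suitable trial has few alarms. Let $\bar g_t\in\partial F_t(z_t)$ be the conditional mean of $g_t$, and let $\tilde f_t=f_t-F_t$. Using the anchor and radius in force in round $t$, define

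$$\xi_t=g_t-\bar g_t,\qquad \zeta_t=\frac1r\Big[\tilde f_t(a_t)-\tilde f_t(z_t)-\tfrac14\xi_t\cdot(z_t-y)\Big].$$

The quantities $x_t,a_t,z_t,y,r$ are determined before $f_t$ is drawn. Hence $(\zeta_t,\xi_t)$ is a martingale difference sequence over the whole game. Its norm is at most 5, because $|\zeta_t|\le4.5$ and $\|\xi_t\|\le2$. For an interval $I$ of rounds, let $N(I)=\|\sum_{t\in I}(\zeta_t,\xi_t)\|$.

**Theorem 3.2.** *Suppose an epoch occupies an interval $I$ of length $\tau$ on which the reference equals a fixed function $G$. Then*

$$Z_\tau\le\frac\Lambda8+3r\Big(\sum_s\varepsilon_s+N(I)\Big)+5\eta w+50\sum_s\frac{c_s}s+\sum_sW_s,$$

*where*

$$W_s=f_s(x_s)-f_s(a_s)-h_s\cdot d_s+\tfrac14(g_s-h_s)\cdot(d_s-d_\tau)-\tfrac{c_s}{32}\big(\|d_s\|^2+\|d_\tau\|^2\big).$$

*Moreover, $W_s\le52/c_s$.*

*Proof.* Convexity gives $(s+4)G(a_s)\le(s-1)G(a_{s-1})+5G(z_s)$. Summing yields $4\sum_sG(a_s)+\tau G(a_\tau)\le5\sum_sG(z_s)$, that is,

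$$\sum_s[G(a_s)-G(z_s)]\le\tfrac14\sum_s[G(z_s)-G(a_\tau)].$$

Replacing $G$ by $F_s$ changes each bracket by at most $2r\varepsilon_s$. Also $F_s(z_s)-F_s(a_\tau)\le(g_s-\xi_s)\cdot(z_s-a_\tau)$. Therefore

$$\sum_s[f_s(a_s)-f_s(z_s)]\le\tfrac14\sum_sg_s\cdot(z_s-a_\tau)+\tfrac52r\sum_s\varepsilon_s+r\sum_s\zeta_s+\tfrac14\sum_s\xi_s\cdot(a_\tau-y).$$

The last three terms total at most $E:=3r(\sum_s\varepsilon_s+N(I))$.

Put $e_s=v_s-z_s$. Since $x_\tau\in\mathcal K$, we have $\lambda_s\cdot(z_s-a_\tau)\le\lambda_s\cdot(d_\tau-e_s)$. Combining this with (2) at $u=a_\tau$ gives

$$\sum_sg_s\cdot(z_s-a_\tau)\le\frac\Lambda2+V+\sum_s\lambda_s\cdot(d_\tau-e_s).$$

Substituting both bounds into the definition of $Z_\tau$,

$$Z_\tau\le\frac\Lambda8+E+\tfrac54V+\sum_s[f_s(x_s)-f_s(a_s)]-\tfrac14\sum_s\lambda_s\cdot(5e_s-d_\tau).\tag{3}$$

Let $Q=\sum_sc_s(\|d_s\|^2+\|d_\tau\|^2)$. We have $\|g_s-\lambda_s\|^2\le8+2c_s^2\|d_{s-1}\|^2$, and $c_s^2\le\sqrt2\,c\,c_{s-1}$ for $s\ge2$. Thus

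$$\tfrac54V\le5\eta w+2\eta cQ\le5\eta w+Q/32 .$$

Inserting this and Lemma 3.1 below into (3) proves the first claim.

For the second, the terms of $W_s$ other than the last total at most $\frac52\|d_s\|+\frac12\|d_\tau\|$. Now apply $px-c_sx^2/32\le8p^2/c_s$ twice. $\square$

**Lemma 3.1.** *With the notation of the preceding proof,*

$$\sum_s\lambda_s\cdot(5e_s-d_\tau)\ge4\sum_sh_s\cdot d_s-\sum_s(g_s-h_s)\cdot(d_s-d_\tau)+\frac Q4-200\sum_s\frac{c_s}s.$$

*Proof.* We treat the two parts of $\lambda_s=h_s+c_sd_{s-1}$ separately. Since $5e_s=(s+4)d_s-(s-1)d_{s-1}$, summation by parts gives

$$\sum_sh_s\cdot5e_s=\sum_s\big((s+4)h_s-sh_{s+1}\big)\cdot d_s+\tau h_{\tau+1}\cdot d_\tau .$$

Here $(s+4)h_s-sh_{s+1}=4h_s-(g_s-h_s)$ and $\tau h_{\tau+1}=\sum_sg_s$. Subtracting $\sum_sh_s\cdot d_\tau$ produces exactly the first two terms of the claim.

Next, square $d_s=d_{s-1}+\alpha_s(e_s-d_{s-1})$ and use $\|e_s-d_{s-1}\|\le4$ to get

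$$5d_{s-1}\cdot e_s\ge\frac{s+4}2\|d_s\|^2-\frac{s-6}2\|d_{s-1}\|^2-\frac{200}s.$$

Since $d_{s-1}\cdot d_\tau\le\|d_{s-1}\|^2+\frac14\|d_\tau\|^2$, it follows that

$$d_{s-1}\cdot(5e_s-d_\tau)\ge\frac{s+4}2\|d_s\|^2-\frac{s-4}2\|d_{s-1}\|^2-\frac14\|d_\tau\|^2-\frac{200}s.$$

Multiply by $c_s$ and sum. Note that $c_s\le c_{s+1}$ and $sc_{s+1}\le(s+\frac12)c_s$. For $s<\tau$, the coefficient of $\|d_s\|^2$ is

$$\tfrac12\big[(s+4)c_s-sc_{s+1}+3c_{s+1}\big]\ge3c_s.$$

The coefficient of $\|d_\tau\|^2$ is $\frac12(\tau+4)c_\tau-\frac14\sum_sc_s\ge2c_\tau+\frac14\sum_sc_s$. So the quadratic terms total at least $Q/4$. $\square$

## 4. Regret Bounds

Both bounds use the following counting argument. Suppose the rounds can be partitioned into at most $2m$ intervals, called *segments*, so that no epoch of a given trial lying inside one segment raises an alarm. Fewer than $2m$ epochs cross a segment boundary, and at most $T/w\le m$ epochs reach length $w$. The trial then has fewer than $3m$ paid epochs and is not abandoned.

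### 4.1. Non-smooth Costs

**Theorem 4.1.** *The regret is always $O(T^{3/4})$. With probability at least $1-\delta$, simultaneously for all references,*

$$\mathrm{Regret}=O\Big(\sqrt{T\,(k+\log(1/\delta))}+T^{1/4}\sqrt{\Delta_1}\Big).$$

*Proof.* For a given $m$ and $w=\lceil T/m\rceil$, consider the event

$$N(I)\le22\sqrt{wm}\quad\text{for every interval }I\text{ with }|I|\le w.\tag{4}$$

Divide the rounds into at most $m$ consecutive blocks of length $w$, the last possibly shorter. The sum over $I$ is a signed sum of at most three block prefixes. By (1) with $\theta=m$, the event (4) fails with probability at most $2me^{-m}$. So with probability at least $1-\delta$ it holds for all $m\ge m_0:=2\ln(12/\delta)$. For $m\ge\sqrt T$ it always holds, since then $w\le m$ and $N(I)\le5w$.

Suppose (4) holds and $m\ge k+\Delta_1/\sqrt T$. End a segment whenever the reference is about to change or the segment's sum of $\varepsilon_t$ reaches $\sqrt T$. This gives at most $m$ segments, each with $\sum\varepsilon_t\le\sqrt T+2\le3\sqrt{wm}$.

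In the non-smooth trial with parameter $m$ we have $c_s=\sqrt s$. For an epoch inside a segment, Theorem 3.2 gives

$$Z_\tau\le\Lambda/8+(75+5+100+104)\sqrt w\le\Lambda/4 .$$

Hence this trial is not abandoned. By Theorem 3.1 the regret is $O(\sqrt{mT})$ if $m\le T$, and this bound is trivial if $m>T$.

For the high-probability claim, take the least power of two $m\ge k+\Delta_1/\sqrt T+m_0$. For the sure claim, use the reference $G_t=0$, for which $k=1$ and $\Delta_1\le T$, and take the least power of two $m\ge1+\sqrt T$. $\square$

### 4.2. Smooth Costs

Up to lower-order terms and logarithms, smoothness replaces $T$ by $\Delta_2$ in the terms of Theorem 4.1 that depend on the reference.

**Theorem 4.2.** *Let $\ell=\ln(8T^2/\delta)$. With probability at least $1-\delta$, simultaneously for all $\beta\ge0$ and all references consisting of $\beta$-smooth functions,*

$$\mathrm{Regret}=O\Big((\beta+\ell)\,\Gamma^2\big(\sqrt T+k+\sqrt{k\Delta_2}+\Delta_2^{1/4}\sqrt{\Delta_1}\big)\Big).$$

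*Proof.* Let $\chi_t=\tilde f_t(x_t)-\tilde f_t(a_t)+\frac14\xi_t\cdot d_t$. It has conditional mean zero, and $|\chi_t|\le\frac52\|d_t\|$, where $d_t$ is known before $f_t$ is drawn. By Hoeffding's lemma, $\exp(\frac14(\chi_t-\|d_t\|^2))$ has conditional mean at most 1. By Markov's inequality, (1) and a union bound, with probability at least $1-\delta$ every interval $I$ satisfies

$$\sum_{t\in I}(\chi_t-\|d_t\|^2)\le4\ell,\qquad N(I)\le5\sqrt{2|I|\ell}.\tag{5}$$

Assume (5), and put $b=\beta+\ell$. We claim that a smooth trial is not abandoned if

$$c\ge64b,\qquad m\ge k+\Delta_2/c^2+(\Delta_1/c)^{2/3}+b\sqrt T/c.\tag{6}$$

These conditions imply $w\le2c^2m/b^2$.

End a segment whenever the reference is about to change, or its sum of $\varepsilon_t^2$ reaches $c^2$, or its sum of $\varepsilon_t$ reaches $c\sqrt m$. There are at most $k+\Delta_2/c^2+\Delta_1/(c\sqrt m)\le2m$ segments. Fix an epoch $I$ inside one segment, with reference $G$. Then

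$$\sum_s\varepsilon_s^2\le2c^2,\quad r\sum_s\varepsilon_s\le3c,\quad rN(I)\le10c,\quad5\eta w\le c,\quad\sum_s\frac{c_s}s\le\Gamma c.$$

To apply Theorem 3.2 it remains to bound $\sum_sW_s$. The rounds $s\le c^2$ contribute at most $\sum_{s\le c^2}52/\sqrt s\le104c$. Let $I'$ consist of the remaining rounds, on which $c_s=c$, and suppose it is nonempty.

Put $\mu=\nabla G(y)$ and $\rho_s=\varepsilon_s+\beta r+\|h_s-\mu\|$. Comparing directional derivatives of $F_s$ and $G$ at $z_s$ shows that $\|\bar g_s-\nabla G(z_s)\|\le\varepsilon_s$. Hence $\|\bar g_s-\mu\|\le\varepsilon_s+\beta r$ and $\|\bar g_s-h_s\|\le\rho_s$. Smoothness of $G$ and $\|\nabla G(a_s)-\mu\|\le\beta r$ give

$$F_s(x_s)-F_s(a_s)-h_s\cdot d_s\le\rho_s\|d_s\|+\tfrac\beta2\|d_s\|^2 .$$

Since $1+\beta/2\le c/64$, for $s\in I'$ we obtain

$$\begin{aligned}W_s&\le\chi_s-\|d_s\|^2+\tfrac54\rho_s\|d_s\|+\tfrac14\rho_s\|d_\tau\|-\tfrac14\xi_s\cdot d_\tau-\tfrac c{64}\|d_s\|^2-\tfrac c{32}\|d_\tau\|^2\\&\le\chi_s-\|d_s\|^2+\frac{26\rho_s^2}c-\tfrac14\xi_s\cdot d_\tau-\tfrac c{64}\|d_\tau\|^2 .\end{aligned}$$

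Summing, maximizing over $d_\tau$ and using (5),

$$\sum_{s\in I'}W_s\le4\ell+\frac{26}c\sum_{s\in I'}\rho_s^2+\frac{N(I')^2}{c|I'|}\le5\ell+\frac{26}c\sum_{s\in I'}\rho_s^2.$$

For $s\ge2$, the vector $h_s$ is the average of $g_1,\dots,g_{s-1}$. So (5) gives

$$\rho_s\le\varepsilon_s+\frac1{s-1}\sum_{i<s}\varepsilon_i+2\beta r+5\sqrt{\frac{2\ell}{s-1}} .$$

Hardy's inequality states that $\sum_j(\frac1j\sum_{i\le j}\varepsilon_i)^2\le4\sum_j\varepsilon_j^2$. Therefore

$$\sum_{s\in I'}\rho_s^2=O\Big(\sum_s\varepsilon_s^2+\frac{\beta^2w}m+\ell\Gamma\Big)=O(c^2).$$

Thus $\sum_sW_s=O(c)$, and Theorem 3.2 gives $Z_\tau\le\Lambda/8+O(\Gamma c)$ with a constant independent of $A$. For large enough $A$ this is at most $\Lambda/4$, which proves the claim.

Given $\gamma\ge1$, let $c$ be the least power of two with $c\ge64b\gamma$, and let $m$ be the least power of two satisfying (6). Theorem 3.1 gives

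$$\mathrm{Regret}=O(\Gamma^2cm)=O\Big(b\,\Gamma^2\big(\sqrt T+\gamma k+\Delta_2/\gamma+\gamma^{1/3}\Delta_1^{2/3}\big)\Big).$$

If $c>T$ there is no such trial, but then the bound is trivial.

Take $\gamma=\max\{1,\min\{\sqrt{\Delta_2/k},\ \Delta_2^{3/4}/\sqrt{\Delta_1}\}\}$, or $\gamma=1$ if $\Delta_1=0$. This yields the stated terms and one extra term $\Delta_1^{2/3}$. Since $\Delta_1^2\le T\Delta_2$,

$$\Delta_1^{2/3}\le(\sqrt T)^{1/3}\big(\Delta_2^{1/4}\sqrt{\Delta_1}\big)^{2/3}\le\sqrt T+\Delta_2^{1/4}\sqrt{\Delta_1}.\qquad\square$$

### 4.3. The Upper Bounds of Theorem 1.1

We apply Theorems 4.1 and 4.2 with the following references.

**Stochastic costs and switches.** Take $G_t=F_t$. Then $k=S+1$ and $\Delta_1=\Delta_2=0$.

**Corruption.** Take $G_t=G$. Then $k=1$, $\Delta_1\le C$ and $\Delta_2\le2C$.

**Drift.** Let $P>0$ and let $j\ge1$ be an integer. Start a new piece at the first round in which the drift since the start of the current piece exceeds $P/j$. On each piece, use its first mean as the reference. Then $k\le j$ and $\varepsilon_t\le P/j$.

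For fixed $\delta$, Theorem 4.1 gives $O(\sqrt{Tj}+T^{3/4}\sqrt{P/j})$. Taking $j=\lceil T^{1/4}\sqrt P\rceil$ gives the non-smooth entry.

For the smooth entry take $j=\lceil T^{1/3}P^{2/3}\rceil$. Then $\Delta_2\le j$ and $\Delta_1\le\sqrt{Tj}$, so Theorem 4.2 gives $\tilde O(\sqrt T+j+T^{1/4}\sqrt j)=\tilde O(\sqrt T+j)$. $\square$

## 5. Lower Bounds

The learner may randomize and sees each cost function in full after playing. It knows one feasible point and a diameter bound, and otherwise learns about the domain only through the oracle. As in the lower bounds cited in Section 1.3, it must be feasible almost surely for every domain, exact oracle and cost sequence consistent with its inputs.

We assume $T$ is large. Our instances have diameter, Lipschitz constant and, where relevant, smoothness $O(1)$, and they meet the budgets $P$ and $C$ up to absolute constants. Translating and rescaling by absolute constants gives $L=D=1$, $\beta\le1$ and the exact budgets.

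### 5.1. The Domain

Let $\phi_1,\dots,\phi_T,\psi_0,\dots,\psi_T$ be supported on disjoint blocks of $\nu=T^7$ coordinates, with independent uniform entries $\pm\nu^{-1/2}$. These vectors are orthonormal. Let $\Pi$ be the projection onto the coordinates carrying the $\psi$'s, which does not depend on the signs. Define

$$p_i=\frac1{\sqrt T}\sum_{j\le i}\phi_j+\psi_i\quad(0\le i\le T),\qquad u=p_{T+1}=\frac1{\sqrt T}\sum_{j\le T}\phi_j .$$

Let $B_i$ be the ball of radius $(T+1-i)T^{-3}$ around $p_i$, and let $\mathcal K_t=\mathrm{conv}(B_0\cup\dots\cup B_t)$. The oracle $\mathcal O_t$ for $\mathcal K_t$ returns the minimizer in the first ball attaining the minimum. It treats the query $0$ as a fixed nonzero vector. Our instance is $\mathcal K=\mathcal K_{T+1}$, with oracle $\mathcal O_{T+1}$ and known point $p_0$.

**Lemma 5.1.** *Suppose each $f_t$ is convex, $O(1)$-Lipschitz and determined by the vectors $\phi_j,\psi_j$ with $j\le t$. Suppose also that $f_t(x)-f_t(u)\ge\gamma$ on $\mathrm{conv}\{p_0,\dots,p_t\}$. Then every learner has expected regret at least $\gamma T-O(1)$ for some fixed choice of signs.*

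*Proof.* Consider a modified run in which the query $\lambda_t$ of round $t$ is answered by $\mathcal O_t$. (Extend the learner's rule arbitrarily to inconsistent histories.) In this run, $\lambda_t$ is independent of the vectors with index at least $t$. For $i>t$, the difference $p_i-p_t$ is a combination of those vectors with coefficients in $[-1,1]$. Hoeffding's inequality gives

$$\Pr\big[\lambda_t\cdot(p_i-p_t)\le-T^{-3}\|\lambda_t\|\big]\le e^{-T/2}.$$

The radius of $B_t$ exceeds that of $B_i$ by at least $T^{-3}$. So, except with probability $T^2e^{-T/2}$, in every round $t$ the ball $B_t$ has a smaller minimum than every later ball. On this event the true and modified runs coincide, and the first $t$ answers come from $B_0,\dots,B_t$.

Up to the decision $x_t$, the true run then also coincides with the run on $(\mathcal K_t,\mathcal O_t)$ with the same costs and random seed. There are finitely many such instances, so feasibility implies $x_t\in\mathcal K_t$ almost surely on this event. Thus $x_t$ is within $2T^{-2}$ of $\mathrm{conv}\{p_0,\dots,p_t\}$, and the regret is at least $\gamma T-O(1)$. Off the event it is at least $-O(T)$. Averaging over the signs completes the proof. $\square$

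For an interval $J$ of rounds, let $E_J=\frac{\sqrt T}{|J|}\sum_{j\in J}\phi_j$, and let $E_\emptyset=0$. For nonempty $J$ we have $\|E_J\|=\sqrt{T/|J|}$. Moreover $E_J\cdot(u-p_i)$ is nonnegative, and it equals 1 when $i$ precedes $J$. The costs below are deterministic once the signs are fixed, so $F_t=f_t$.

### 5.2. Non-smooth Costs

Take an integer $q\in[\sqrt T,T]$ and divide the rounds into blocks of length $q$, the last possibly shorter. Let $J(t)$ be the block before the one containing $t$, with $J(t)=\emptyset$ in the first block. Set

$$f_t(x)=\|\Pi x\|-q^{-1/2}E_{J(t)}\cdot x .$$

The linear part has norm at most $\sqrt T/q\le1$.

Suppose $x\in\mathrm{conv}\{p_0,\dots,p_t\}$ puts weight $\omega$ on indices preceding $J(t)$, where $\omega=0$ in the first block. Its remaining weight lies on at most $2q$ indices. Since $\Pi u=0$,

$$f_t(x)-f_t(u)\ge\frac{1-\omega}{\sqrt{2q}}+\frac\omega{\sqrt q}\ge\frac1{\sqrt{2q}} .$$

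By Lemma 5.1, the regret is $\Omega(T/\sqrt q)$.

This sequence has at most $T/q$ switches, drift at most $2T^{3/2}/q^2$, and corruption at most $T^{3/2}/q$ relative to $G(x)=\|\Pi x\|$. All three vanish when $q=T$, which gives the stochastic entry. For the other entries take $q$ equal to

$$T/S,\qquad T^{3/4}/\sqrt P,\qquad\text{or}\qquad T^{3/2}/C,$$

clipped to $[\sqrt T,T]$ and rounded up. This proves the non-smooth row.

### 5.3. Smooth Costs

The i.i.d. costs $f_t(x)=\pm x$ with uniform signs on $[-\frac12,\frac12]$ force expected regret $\Omega(\sqrt T)$ with $S=P=C=0$. It remains to obtain the second term of each entry when it exceeds $\sqrt T$.

Take an integer $q$ with $T^{1/4}\le q\le\lceil\sqrt T\rceil$, and let $M=q\lceil\sqrt T/q\rceil\in[\sqrt T,3\sqrt T]$. Divide the rounds into long blocks of length $M$, and these into short blocks of length $q$. Let $J(t)$ be the previous long block, or $\emptyset$ if there is none. Let $U(t)$ consist of the indices from the start of $J(t)$, or from 0 if $J(t)=\emptyset$, up to the last index before the current short block. Set

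$$f_t(x)=\|\Pi x\|^2+\frac1q\Big(\sum_{j\in U(t)}\psi_j-E_{J(t)}\Big)\cdot x .$$

The linear part has norm $O(T^{1/4}/q)=O(1)$. So $f_t$ is 2-smooth, and it is $O(1)$-Lipschitz on any ball of constant radius around $p_0$.

The linear part is at least as large at every $p_i$ as at $u$. It is larger by at least $1/q$ when $i$ precedes the current short block. If $x\in\mathrm{conv}\{p_0,\dots,p_t\}$ puts weight $\omega$ on such indices, then the rest lies on at most $q$ indices, and

$$f_t(x)-f_t(u)\ge\frac{(1-\omega)^2+\omega}q\ge\frac3{4q}.$$

By Lemma 5.1, the regret is $\Omega(T/q)$.

There are at most $T/q$ switches. Each of the at most $\sqrt T$ boundaries between long blocks adds drift $O(T^{1/4}/q)$. Every other boundary between short blocks adds $1/\sqrt q$. Since $q=O(\sqrt T)$, the total drift is $O(T/q^{3/2})$. Taking

$$q=\lceil\max\{T^{1/4},\,T/S\}\rceil\qquad\text{or}\qquad q=\lceil\max\{T^{1/4},\,(T/P)^{2/3}\}\rceil$$

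gives the entries for switches and drift. Both choices are at most $\lceil\sqrt T\rceil$ in the cases under consideration.

For corruption, use this construction with horizon $T'=\min\{T,\lfloor C\rfloor\}$ and $q=\lceil T'^{1/4}\rceil$, followed by zero costs. The corruption relative to $G=0$ is $O(C)$, and the regret is $\Omega(T'^{3/4})$. This completes the proof of Theorem 1.1. $\square$

## 6. Conclusions and Open Problems

One algorithm with one linear optimization per round attains the optimal dimension-free regret for stochastic, switching, drifting, corrupted and adversarial costs, up to logarithms in the smooth case. Three questions remain. The first is to close the $O(\log^3T)$ gap for smooth costs and find the exact dependence on $\beta$. The second is to determine which of these rates survive when subgradients are available only at feasible points. The third is to remove the need to know $L$ and $D$.
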